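# Learnability of Disjunctions from Aggregate Labels: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from bags of feature-vectors, where each bag carries only a relation that its hidden labels satisfy. The relations come from a fixed finite language $\Gamma$. Label proportions, multiple-instance labels, comparisons and logical constraints are all of this form. Bags may be arbitrarily distributed, and the learner may output any efficiently computable classifier.

Our main result determines, for every $\Gamma$ over every finite label set, whether multiclass ORs can be learned efficiently. If $\Gamma$ has *bounded width*, we give an algorithm that satisfies a $(1-\varepsilon)$-fraction of unseen bags in time $\mathrm{poly}(d)/\varepsilon$, where $d$ is the dimension. It also learns parities and constant-degree polynomials. If $\Gamma$ does not have bounded width then, under the exponential time hypothesis, no learner runs in time $g(1/\varepsilon)\,\mathrm{poly}(d)$ for any function $g$. This holds even for languages, such as linear equations, where every training sample can be labeled consistently in polynomial time.

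We also classify all boolean languages for ordinary ORs, using in addition the hardness of learning juntas. Among nontrivial aggregates that depend only on the number of positive labels in a bag, the tractable ones are exactly those on bags of size at most two, "any", "all", and the majority of three.

## 1 Introduction

Identify a feature-vector $\mathbf x\in\{0,1\}^d$ with a subset of $[d]$. A monotone OR is given by a set $S\subseteq[d]$, and labels $\mathbf x$ with 1 exactly when $\mathbf x$ meets $S$. A *multiclass* OR has one set $S_a$ for each label $a$. Every feature-vector is promised to meet exactly one of these sets, and receives the corresponding label. With two labels these are the two-sided disjunctions of [4]. Both classes are easy to learn from labeled examples.

Saket [22] showed that aggregating the labels changes this. Suppose the examples come in pairs, with exactly one member of each pair satisfying an unknown OR. It is then NP-hard to split more than a $(1/2+\varepsilon)$-fraction of the pairs using any function of constantly many linear threshold functions (LTFs). That work asked about larger bags, richer hypotheses and other concept classes.

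Such a result leaves open whether the difficulty comes from the aggregation or from the restriction on the hypothesis. We remove the restriction and consider all forms of aggregation together: *for which kinds of aggregate labels can a disjunction be learned in polynomial time?*

The training bags form an instance of a constraint satisfaction problem (CSP) whose variables are the feature-vectors. One might expect learning to be easy whenever this CSP is. However, a solution of the CSP labels only the training sample. The learner must find a short description of a near-solution to an exponentially large instance, of which it sees a tiny part. We show that for multiclass ORs this is possible exactly when the CSP can be solved by local consistency checking.

### 1.1 Previous Work on Aggregate Labels

Generalization in learning from label proportions (LLP) was studied by Yu et al. [27], and the complexity of a one-bag model by Fish and Reyzin [16]. The bag-satisfaction objective used here is from [22]. Its bounds for LTFs were sharpened and extended to larger bags in [23]. Guruswami and Saket [18] proved hardness of LLP learning ORs using CNFs with constantly many clauses or DNFs of constant width. For Gaussian feature-vectors and random bags, LTFs are efficiently learnable [9]. Wang, Tsamoura and Roth [26] gave statistical guarantees for general aggregation functions.

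The lower bounds of [22, 23, 18] concern label proportions and restrict the hypothesis. We know of no earlier classification of aggregate labels by the complexity of learning from arbitrarily distributed bags.

### 1.2 Problem Definition

Fix a set $A$ of $k$ labels and a finite set $\Gamma$ of nonempty relations on $A$, each of arity at most $q$. Hidden constants may depend on $\Gamma$. A *$\Gamma$-bag* is a tuple $(\mathbf x_1,\dots,\mathbf x_r;R)$, where $R\in\Gamma$ has arity $r$ and the feature-vectors need not be distinct. A classifier $h$ *satisfies* it if $(h(\mathbf x_1),\dots,h(\mathbf x_r))\in R$. In LLP, $R$ consists of the tuples with a given histogram.

A distribution over bags is *realizable* by a class if some concept $c$ in the class is defined on, and satisfies, every bag in its support. A *learner* receives $\varepsilon$ and independent bags from a realizable distribution. With probability at least $2/3$ it must output a circuit $h$ that satisfies a fresh bag with probability at least $1-\varepsilon$.

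Our algorithm handles the following class. A *one-hot linear classifier* over a finite field $\mathbb F$ is given by vectors $\mathbf w_a\in\mathbb F^d$ for $a\in A$. It is defined on those $\mathbf x\in\mathbb F^d$ for which exactly one of the values $\langle\mathbf w_a,\mathbf x\rangle$ is nonzero, and it outputs that $a$. The class includes:

- multiclass ORs, by taking $\mathbb F=\mathbb F_p$ with $p>d$ and $\mathbf w_a$ the indicator of $S_a$;
- decision trees of constant depth, which are multiclass ORs of short conjunctions;
- constant-degree polynomials $Q$ over a fixed $\mathbb F_p$, including parities, because $1-(Q(\mathbf x)-a)^{p-1}$ is linear in the monomials of bounded degree.

A *polymorphism* of $\Gamma$ is an operation on $A$ that, applied coordinatewise, preserves each relation of $\Gamma$. The language has *bounded width* if, for some constant $j$, enforcing consistency among partial assignments to at most $j$ variables refutes every unsatisfiable instance of $\mathrm{CSP}(\Gamma)$ [15]. We use this notion only through the theorems quoted in Appendix A.

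### 1.3 Our Results

The first two theorems form the dichotomy.

**Theorem 1.1.** *If $\Gamma$ has bounded width, then one-hot linear classifiers, and in particular multiclass ORs, are learnable from $O(\varepsilon^{-1}d^2\log d)$ $\Gamma$-bags in time $\mathrm{poly}(d,\log|\mathbb F|)/\varepsilon$.*

**Theorem 1.2.** *Assume the randomized exponential time hypothesis (ETH). If $\Gamma$ does not have bounded width, then multiclass ORs are not learnable from $\Gamma$-bags in time $g(1/\varepsilon)\,\mathrm{poly}(d)$ for any function $g$, nor in time $(d/\varepsilon)^{o(\sqrt{\log(d/\varepsilon)})}$.*

Languages with a majority or semilattice polymorphism have bounded width [7]. So Theorem 1.1 covers multiclass label proportions on pairs. For ordered labels it covers any mixture of bag maxima, comparisons and candidate label sets.

Theorem 1.2 covers, for example, the parity of three labels. Two-class ORs can be learned from this language in time $d^{O(\log d)}/\varepsilon$ (Proposition D.1). Hence Theorem 1.2 cannot be upgraded to NP-hardness unless NP has randomized quasi-polynomial algorithms.

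An ordinary OR has no features that witness the label 0, and the boundary for it is different.

**Theorem 1.3.** *Let $A=\{0,1\}$. ORs are learnable from $\Gamma$-bags in time $\mathrm{poly}(d)/\varepsilon$ if $\Gamma$ has one of the polymorphisms*
$$0,\qquad 1,\qquad x\vee y,\qquad \mathrm{maj}(x,y,z),\qquad x\wedge(y\vee z).$$
*Otherwise monotone ORs are not learnable in time $\mathrm{poly}(d,1/\varepsilon)$, unless ETH fails or $(\log n)$-juntas on $n$ variables are PAC learnable in polynomial time under arbitrary distributions.*

Vardi [25] rules out such a junta learner, assuming that for some fixed $\beta\in(1/2,1)$ the $n$-dimensional learning with errors problem has no $2^{O(n^\beta)}$-time distinguisher. For coarsenings of label proportions, ETH alone suffices.

**Corollary 1.4.** *Partition $\{0,\dots,q\}$ into at least two blocks. Let each bag have size $q$ and reveal the block containing its number of positive labels. Under ETH, ORs are learnable in polynomial time if and only if $q\le2$ or the partition is*
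$$\{0\},\{1,\dots,q\};\qquad \{0,\dots,q-1\},\{q\};\qquad\text{or }\ \{0,1\},\{2,3\}\ \text{ with }q=3.$$

In particular, the factor $1/2$ in [22] for ORs is due to the hypothesis class. The algorithms are in Sec. 2. The reductions are stated in Sec. 3 and proved in Appendices B and C.

**Previous Related Work.** Boolean CSPs were classified by Schaefer [24], and bounded width was characterized by Barto and Kozik [5]. Bounded width also characterizes robust satisfiability [6, 13]. The hardness there comes from noise, whereas our bags are noiseless.

Our rounding lemma builds on Kozik's theorem on singleton arc consistency [20], and on its description by sequences of sets due to Chen, Dalmau and Grußien [10]; see also [11]. Zhuk [28] earlier used Ramsey theory, in the form of the Hales–Jewett theorem, to extract symmetries from singleton algorithms.

Using a learner as a refutation algorithm follows [14]. In ordinary PAC learning there are barriers to basing representation-independent hardness on worst-case assumptions [3]. Our reduction exploits the additional requirement that the learner label the individual members of a bag.

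### 1.4 Overview of Algorithmic Results

The learner does not try to find the concept. It collects facts of the form "these two linear functions of the unknown weights are not both nonzero". As in the semidefinite program of [22], such facts are linear in the tensor square of the weights. So only $O(d^2)$ of them can be independent.

Each assumption "the linear function $\varphi$ is nonzero" leaves a set $P_\varphi(\mathbf x)$ of possible labels for $\mathbf x$. Listing these sets over all $\varphi$ gives an exponentially long word. For any bag, either we deduce a new fact, or the words of its members are locally consistent with its relation.

It remains to turn each word into a label without looking at any other word. Kozik's theorem shows that this can be done, but gives no efficient rule. Using the dual Ramsey theorem, we obtain a rule that depends only on the order in which the letters first appear. It is a table of constant size, and the order can be computed by linear algebra.

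### 1.5 Overview of Hardness Result

Every language without bounded width can simulate linear equations over some $\mathbb F_p$. We split a 3-CNF into $K$ groups of clauses, and view a solution as a tuple $z=(z_1,\dots,z_K)$ of compatible local assignments. A feature-vector encodes a function of $z$ by listing its certificates. The dimension is exponential in the size of these certificates.

**First Attempt.** Ask the hypothesis for the products $f_1(z_1)\cdots f_K(z_K)$, for random functions $f_t$. Linear tests force the answers to come from a linear combination of solutions. However, a nonzero product is certified only by all of $z$, so the dimension is as large as the search space.

**Final Test.** Arrange the groups in a $\sqrt K\times\sqrt K$ grid and use the Tribes function in place of the product. Both of its values have certificates of size $\sqrt K$, yet its degree is $K$. The product is therefore a sum of Tribes functions. Moreover, each test of the first attempt splits into equations with a bounded number of terms. The logarithm of the dimension falls by a factor of about $\sqrt K$, while the soundness gap is $2^{-O(K)}$.

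## 2 Learning from Bags of Bounded Width

All our algorithms keep a hypothesis and update it when it fails a bag. Suppose there are at most $B$ updates. Output the first hypothesis that satisfies $\lceil\varepsilon^{-1}\ln(3B+3)\rceil$ consecutive bags. By a union bound this is a learner, and it uses $O(\varepsilon^{-1}B\log B)$ bags [2].

A tuple $(P_1,\dots,P_r)$ of subsets of $A$ is *$R$-consistent* if, for every $i$, each $a\in P_i$ is the $i$th entry of a tuple in $R\cap(P_1\times\dots\times P_r)$. In such a tuple either all sets are empty or none is.

A *word* is a nonempty sequence of nonempty subsets of $A$, called its letters. It is *saturated* if $\{a\}$ is a letter whenever $a$ belongs to a letter. Its *trace* $\mathrm{tr}(W)$ is the list of its distinct letters in order of first appearance. Words $W_1,\dots,W_r$ of equal length are *$R$-consistent* if every column $(W_1(j),\dots,W_r(j))$ is.

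**Lemma 2.1.** *If $\Gamma$ has bounded width, there is a map $\rho$ from traces to $A$ such that, for all $R\in\Gamma$ and all $R$-consistent saturated words $W_1,\dots,W_r$,*
$$\big(\rho(\mathrm{tr}\,W_1),\dots,\rho(\mathrm{tr}\,W_r)\big)\in R.$$

*Proof.* For any $N$, form a CSP instance whose variables are the saturated words of length $N$. Impose $R$ on every $R$-consistent tuple of them. Let $D_W$ be the union of the letters of $W$.

For each position $j$, the sets $E_W=W(j)\subseteq D_W$ are nonempty and consistent on every constraint. For each $a\in D_W$, some position $j$ has $W(j)=\{a\}$. By Theorem A.1 the instance has a solution $\sigma$.

Let $n=2^{kq}$. For $m\le n$, color each rigid surjection $g:[N]\to[m]$ (see Appendix A) by the function $\lambda\mapsto\sigma(\lambda\circ g)$ on saturated traces $\lambda$ of length $m$. The number of colors does not depend on $N$. So for large $N$, Theorem A.2 gives a rigid surjection $s:[N]\to[n]$ such that
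$$\rho(\lambda):=\sigma(\lambda\circ g\circ s)$$
is the same for all rigid surjections $g:[n]\to[m]$. Define $\rho$ arbitrarily on unsaturated traces.

Every word $W$ of length $n$ equals $\mathrm{tr}(W)\circ g$ for a rigid surjection $g$. Hence $\rho(\mathrm{tr}\,W)=\sigma(W\circ s)$ when $W$ is saturated. If saturated words $W_i$ of length $n$ are $R$-consistent, so are the words $W_i\circ s$. This proves the lemma for length $n$.

For any other length, keep only the first occurrence of each column. At most $n$ columns remain. Repeat the last one until there are exactly $n$. These steps preserve traces, saturation and consistency. ∎

The table $\rho$ depends only on $\Gamma$, and we build it into the algorithm.

Let $V=(\mathbb F^d)^A$, ordered lexicographically. Let $\mathbf x^a\in V$ have $\mathbf x$ in block $a$ and zeros elsewhere. The target $c$ defines a linear functional $u(\varphi)=\sum_a\langle\mathbf w_a,\varphi_a\rangle$ on $V$. For $\mathbf x$ in the domain of $c$,
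$$u(\mathbf x^a)\ne0\iff a=c(\mathbf x).\tag{1}$$

---

**Algorithm $\mathcal A$.** The state is a subspace $I\subseteq V\otimes V$, initially $\{0\}$. Write $\varphi\perp\psi$ if $\varphi\otimes\psi\in I$. To *declare* a pair $(\varphi,\psi)$ is to add $\varphi\otimes\psi$ and $\psi\otimes\varphi$ to the generators of $I$.

1. Let $P_\varphi(\mathbf x)=\{a\in A:\varphi\not\perp\mathbf x^a\}$.
2. Let $W(\mathbf x)$ be the sequence $(P_\varphi(\mathbf x))_{\varphi\in V}$ with its empty sets deleted. The hypothesis is $h(\mathbf x)=\rho(\mathrm{tr}\,W(\mathbf x))$, or a fixed label if the sequence is empty.
3. When $h$ fails a bag $(\mathbf x_1,\dots,\mathbf x_r;R)$, apply one of the following rules, for some $i,a,b,\varphi$.
   - **(R1)** If $a\ne b$ and $\mathbf x_i^a\not\perp\mathbf x_i^b$, declare $(\mathbf x_i^a,\mathbf x_i^b)$.
   - **(R2)** If $\mathbf x_i^a\perp\mathbf x_i^a$ and $a\in P_\varphi(\mathbf x_i)$, declare $(\varphi,\mathbf x_i^a)$.
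   - **(R3)** If $a\in P_\varphi(\mathbf x_i)$ is not the $i$th entry of any tuple in $R\cap\prod_jP_\varphi(\mathbf x_j)$, declare $(\varphi,\mathbf x_i^a)$.

---

Figure 1: Algorithm $\mathcal A$ for a language of bounded width.

**Lemma 2.2.** *At all times, $\varphi\perp\psi$ implies $u(\varphi)u(\psi)=0$.*

*Proof.* The functional $u\otimes u$ is linear, so it suffices to check each declared pair, assuming the claim for the current $I$. For (R1) use (1). For (R2) we have $u(\mathbf x_i^a)^2=0$.

For (R3), suppose $u(\varphi)\neq0$. By (1) and the claim, $c(\mathbf x_j)\in P_\varphi(\mathbf x_j)$ for every $j$. So the tuple of true labels lies in $R\cap\prod_jP_\varphi(\mathbf x_j)$. Therefore $a\ne c(\mathbf x_i)$, and $u(\mathbf x_i^a)=0$. ∎

**Lemma 2.3.** *If no rule applies to a bag satisfied by $c$, then $h$ satisfies it.*

*Proof.* Since (R3) does not apply, every column $(P_\varphi(\mathbf x_1),\dots,P_\varphi(\mathbf x_r))$ is $R$-consistent. So Step 2 deletes the same positions from all $r$ sequences. The position $\varphi=\mathbf x_1^{c(\mathbf x_1)}$ survives, by (1) and Lemma 2.2. Thus the $W(\mathbf x_i)$ are $R$-consistent words.

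Let $a\in P_\varphi(\mathbf x_i)$. Since (R2) does not apply, $\mathbf x_i^a\not\perp\mathbf x_i^a$. Since (R1) does not apply, the letter of $W(\mathbf x_i)$ at position $\mathbf x_i^a$ is exactly $\{a\}$. So the words are saturated, and Lemma 2.1 applies. ∎

**Lemma 2.4.** *Given $s=O(1)$ subspaces of $V$ and $J\subseteq[s]$, one can find the first vector lying in exactly the subspaces indexed by $J$, or report that there is none, in time $\mathrm{poly}(d,\log|\mathbb F|)$.*

*Proof.* By inclusion–exclusion, the number of such vectors with a given prefix is a signed sum of the sizes of at most $2^s$ affine subspaces. Gaussian elimination computes these sizes.

On each of these affine subspaces, the next coordinate is either constant or equidistributed. So the count for an extended prefix is the same for all values of the next coordinate, apart from at most $2^s$ computable exceptions. Test the exceptions and the least other value. Keep the least value with a positive count, and continue. ∎

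*Proof (of Theorem 1.1).* By Lemma 2.3, a rule applies whenever $h$ fails a bag. Each application increases $\dim I$, so there are at most $k^2d^2$ updates.

The sets $P_\varphi(\mathbf x_i)$ depend only on which of the subspaces $\{\psi:\psi\perp\mathbf x_i^a\}$ contain $\varphi$. A bag has at most $kq$ such subspaces. Applying Lemma 2.4 to each membership pattern computes the traces and finds an applicable rule. ∎

### 2.1 Ordinary ORs

Appending the negated coordinates reduces ORs to monotone ORs. Let $S$ be the set defining the target $c$.

*Proof (of the algorithmic part of Theorem 1.3).* A constant polymorphism gives a constant hypothesis that satisfies every bag. In the other cases, Theorem A.4(a) writes each relation as a conjunction of clauses of a special form. We update on a violated clause.

**Clauses with at most one negated literal.** Let $h$ be the OR of a set $\hat S\supseteq S$, initially $[d]$. The positive literals of a violated clause are false under $h$, hence under $c$. So the clause has a literal $\neg\mathbf x$ with $c(\mathbf x)=0$ and $h(\mathbf x)=1$. Remove the elements of $\mathbf x$ from $\hat S$. There are at most $d$ updates.

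**Clauses with two literals, possibly equal.** Add a feature $0$ that belongs to $S$ and to no feature-vector. Keep a graph on $\{0,\dots,d\}$, initially empty, with no edge or loop inside $S$. Whenever a vertex gets a loop, join it to every vertex. This preserves the invariant.

Let $Y^\perp$ be the set of vertices adjacent to all of $Y$. Put $G(\mathbf x)=\mathbf x$ and $G(\neg\mathbf x)=\mathbf x^\perp$. If $S$ meets $G(L)$, then the literal $L$ is true under $c$. Define
$$C(L)=G(L)^{\perp\perp}=G(\neg L)^\perp,\qquad \mathrm{wt}(L)=\sum_{j\in C(L)}2^j.$$
The hypothesis makes $L$ true when $\mathrm{wt}(L)>\mathrm{wt}(\neg L)$.

There are no ties. A tie would give $\mathbf x\subseteq\mathbf x^{\perp\perp}=\mathbf x^\perp$, so every element of $\mathbf x$ would have a loop. Then $\mathbf x^\perp=\mathbf x^{\perp\perp}$ would contain $0$, giving a loop at $0\in S$.

When $L\vee L'$ is violated, join all of $G(\neg L)$ to all of $G(\neg L')$. The invariant holds because $c$ satisfies the clause. If no edge were new, we would have $C(\neg L)\subseteq C(L')$ and $C(\neg L')\subseteq C(L)$. This gives the contradiction
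$$\mathrm{wt}(L)<\mathrm{wt}(\neg L)\le\mathrm{wt}(L')<\mathrm{wt}(\neg L')\le\mathrm{wt}(L).$$
So there are $O(d^2)$ updates.

**Positive unit clauses, implications and negative clauses.** Keep a family $\mathcal F$, initially empty, of sets of at most $q$ features, none contained in $S$. A set $T$ with $|T|<q$ *blocks* $\mathbf x$ if $T\cup\{i\}\in\mathcal F$ for all $i\in\mathbf x$. If a subset of $S$ blocks $\mathbf x$, then $c(\mathbf x)=0$. Put $h(\mathbf x)=1$ when every set that blocks $\mathbf x$ is in $\mathcal F$.

- If the unit clause $\mathbf x$ is violated, some $T\notin\mathcal F$ blocks $\mathbf x$. Add $T$.
- If $\mathbf x\to\mathbf y$ is violated, some $T\notin\mathcal F$ blocks $\mathbf y$ but not $\mathbf x$. Add $T\cup\{i\}$ for all $i\in\mathbf x$.
- If $\neg\mathbf x_1\vee\dots\vee\neg\mathbf x_m$ is violated, add all sets $\{i_1,\dots,i_m\}$ with $i_j\in\mathbf x_j$.

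In each case the invariant holds because $c$ satisfies the clause. The first two cases add a new set. If the third did not, then using $h(\mathbf x_j)=1$ for $j=m,\dots,1$ would show that all sets $\{i_1,\dots,i_{j-1}\}$ are in $\mathcal F$. This ends with $\emptyset\in\mathcal F$, contradicting the invariant. So there are $O(d^q)$ updates. ∎

## 3 ETH and Statement of Hardness Reductions

By the sparsification lemma [19], ETH gives a constant $\delta>0$ such that no bounded-error randomized algorithm decides 3-CNFs with $M$ clauses in time $O(2^{\delta M})$. Our main reduction, proved in Appendix B, is the following.

**Theorem 3.1.** *Suppose $\Gamma$ does not have bounded width. Given a 3-CNF $\Psi$ with $M$ clauses and an integer $\ell\ge2$, there are computable parameters*
$$d=2^{O(M/\ell+\ell\log\ell)},\qquad\gamma=2^{-O(\ell^2)},$$
*with $\gamma$ independent of $\Psi$, and a distribution $\mathcal D$ of $\Gamma$-bags over $\{0,1\}^d$ that can be sampled in time $\mathrm{poly}(d/\gamma)$, such that:*

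- (Completeness) *If $\Psi$ is satisfiable, then $\mathcal D$ is realizable by a multiclass OR.*
- (Soundness) *If $\Psi$ is unsatisfiable, then every function $h:\{0,1\}^d\to A$ fails a bag from $\mathcal D$ with probability at least $\gamma$.*

*Proof (of Theorem 1.2).* Run the learner on $\mathcal D$ with $\varepsilon=\gamma/3$, stopping it at its time bound. Test its output on $O(1/\gamma)$ fresh bags, and accept if at most a $2\gamma/3$ fraction fail. A constant number of repetitions decides $\Psi$ with bounded error.

If the learner takes time $g(1/\varepsilon)\,\mathrm{poly}(d)$, choose $\ell$ to be a large constant. The total time is then $O(2^{\delta M})$. If it takes time $(d/\varepsilon)^{o(\sqrt{\log(d/\varepsilon)})}$, choose $\ell=\lceil M^{1/3}\rceil$. Then $\log(d/\varepsilon)=O(M^{2/3})$, and the total time is $2^{o(M)}$. Both cases contradict ETH. ∎

The second reduction is proved in Appendix C.

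**Theorem 3.2.** *Suppose the polymorphisms of a boolean language $\Gamma$ are exactly the conjunctions of nonempty sets of variables. If monotone ORs are learnable from $\Gamma$-bags in time $\mathrm{poly}(d,1/\varepsilon)$, then $\kappa$-juntas on $n$ variables are PAC learnable under arbitrary distributions in time $\mathrm{poly}(n,2^\kappa,1/\varepsilon)$.*

*Proof (of the hardness part of Theorem 1.3).* A two-class OR agrees on its domain with the monotone OR of $S_1$. So Theorem 1.2 handles all languages without bounded width. If $\Gamma$ has bounded width and none of the five listed polymorphisms, then it has $\wedge$ by Theorem A.4(b). By Theorem A.4(c), Theorem 3.2 applies. ∎

*Proof (of Corollary 1.4).* The case $q\le2$ and the third partition are preserved by majority. The first partition is preserved by $\vee$, and the second by $x\wedge(y\vee z)$.

Conversely, let $q\ge3$ and suppose ORs are learnable. By Theorems 1.2 and A.4(b), $\Gamma$ is preserved by a constant, $\vee$, $\wedge$ or majority. A constant is impossible because the relations are disjoint. Under $\vee$, the block containing 1 contains $1,\dots,q$. The case of $\wedge$ is symmetric.

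Under majority, each relation is determined by its binary projections. If $q\ge4$, the block containing 2 has full projections, so it is the only block, a contradiction. If $q=3$, the block containing 1 contains 0, and the block containing 2 contains 3. ∎

## 4 Conclusions and Future Work

Under ETH, multiclass ORs can be learned efficiently from aggregate labels exactly when the language has bounded width. For ordinary ORs, the languages of Theorem 3.2 become hard as well, assuming juntas are hard to learn. All lower bounds hold for unrestricted hypotheses and noiseless bags.

Our lower bounds need $\varepsilon$ to shrink, and do not exclude running times of the form $d^{g(1/\varepsilon)}$. We also do not know whether Proposition D.1 extends to every language with a tractable CSP. Finally, our algorithms do not cover general LTF targets, for which the corresponding classification is left open.

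## A Preliminaries

The first theorem says that singleton arc consistency decides every CSP of bounded width.

**Theorem A.1** ([20], Corollary 3.1 and Sec. 2.4). *Let $\Gamma$ have bounded width. Take an instance of $\mathrm{CSP}(\Gamma)$ with a nonempty set $D_v\subseteq A$ for each variable $v$. Suppose that for every $v$ and $a\in D_v$ there are nonempty sets $E_{v'}\subseteq D_{v'}$, one for each variable $v'$, such that $E_v=\{a\}$ and $(E_{v_1},\dots,E_{v_r})$ is $R$-consistent for every constraint $R(v_1,\dots,v_r)$. Then the instance has a solution.*

A surjection $g:[N]\to[m]$ is *rigid* if $\min g^{-1}(1)<\dots<\min g^{-1}(m)$.

**Theorem A.2** (dual Ramsey theorem [17]). *For every $n$ and every number of colors, there is $N$ with the following property. For any coloring of the rigid surjections $[N]\to[m]$, $m\le n$, there is a rigid surjection $s:[N]\to[n]$ such that the color of $g\circ s$, for rigid $g:[n]\to[m]$, depends only on $m$.*

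The usual statement has a single $m$. Applying it once for each $m\le n$ gives this form.

A *pp-formula* is an existentially quantified conjunction of $\Gamma$-constraints and equalities. The next theorem spells out the statement that a language without bounded width pp-constructs linear equations over a prime field.

**Theorem A.3** ([5]; see [7] for this formulation). *If $\Gamma$ does not have bounded width, there are a prime $p$, an integer $\nu$, and maps $\alpha:\mathbb F_p\to A^\nu$ and $\beta:A^\nu\to\mathbb F_p$ with the following property. Each linear equation $E$ over $\mathbb F_p$ in $m$ unknowns has a pp-formula $\Phi_E$ with $m\nu$ free variables such that:*

1. *if $(e_1,\dots,e_m)$ solves $E$, then $\Phi_E(\alpha(e_1),\dots,\alpha(e_m))$ holds;*
2. *if $\Phi_E(\mathbf a_1,\dots,\mathbf a_m)$ holds, then $(\beta(\mathbf a_1),\dots,\beta(\mathbf a_m))$ solves $E$.*

**Theorem A.4** ([21, 24, 15, 12]). *Let $A=\{0,1\}$.*

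*(a) A relation preserved by $\vee$ is a conjunction of clauses with at most one negated literal. One preserved by majority is a 2-CNF. One preserved by $x\wedge(y\vee z)$ is a conjunction of positive unit clauses, implications between two variables, and negative clauses.*

*(b) A language has bounded width if and only if it is preserved by a constant, $\wedge$, $\vee$ or majority.*

*(c) If a language is preserved by $\wedge$, but by neither constant and not by $x\wedge(y\vee z)$, then its polymorphisms are exactly the conjunctions of nonempty sets of variables.*

## B Hardness Reduction and Proof of Theorem 3.1

Take $p,\nu,\alpha,\beta$ from Theorem A.3, and set
$$K=\ell^2,\qquad w=8p^2\ell,\qquad\eta=2^{-4K},\qquad\theta=K2^K\eta.$$
Since $K\ge4$, we have $\eta+2\theta<2^{-K-1}$.

Split the clauses of $\Psi$ into $K$ groups of at most $\lceil M/K\rceil$ clauses. Let $X_t$ be the set of variables in group $t$, and $\Sigma_t$ the set of assignments to $X_t$ that satisfy the group. We may assume every $\Sigma_t$ is nonempty. Otherwise $\Psi$ is unsatisfiable, and we replace it by two contradictory unit clauses in different groups.

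Let $\Omega=\prod_t\Sigma_t$, and call its coordinates *slots*. Say that $z_s$ and $z_t$ are *compatible* if they agree on $X_s\cap X_t$. Then $\Psi$ is satisfiable exactly when some $z\in\Omega$ is pairwise compatible.

**Feature-vectors.** A function on $\Omega$ is *$j$-certifiable* if its value at every point is forced by some $j$ or fewer coordinates of that point. The features are the pairs $(\tau,a)$, where $\tau$ assigns values to at most $w$ slots and $a\in A$. Their number is at most
$$k\big(1+K2^{3\lceil M/K\rceil}\big)^w=2^{O(M/\ell+\ell\log\ell)},$$
and we pad it to this value $d$. For $F:\Omega\to A$, let $\mathbf x(F)$ be the set of pairs $(\tau,a)$ such that $F$ equals $a$ on all extensions of $\tau$.

A hypothesis $h$ induces a value in $\mathbb F_p$ for every $F:\Omega\to\mathbb F_p$, namely
$$\hat h(F)=\beta\big(h(\mathbf x(\alpha_1\circ F)),\dots,h(\mathbf x(\alpha_\nu\circ F))\big),$$
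where $\alpha_1,\dots,\alpha_\nu$ are the coordinates of $\alpha$.

**From equations to bags.** A *short equation* has the form $\sum_{i=1}^m\pm\hat h(F_i)=b$, where $3\le m\le8p^2$ and each $F_i$ is $\ell$-certifiable. It is *true at $z$* if $\sum_i\pm F_i(z)=b$.

For $z\in\Omega$, let $c_z$ be the multiclass OR with $S_a=\{(\tau,a):z\text{ extends }\tau\}$. For every $w$-certifiable $F:\Omega\to A$, it is defined on $\mathbf x(F)$, and $c_z(\mathbf x(F))=F(z)$.

**Lemma B.1.** *Each short equation can be assigned a nonempty list of $O(1)$ bags with two properties. If the equation is true at $z$, then $c_z$ satisfies these bags. If $h$ satisfies these bags, then $\hat h$ satisfies the equation.*

*Proof.* Let $E$ be the equation $\sum_i\pm e_i=b$ in $m$ distinct unknowns. We may assume $\Phi_E$ contains a $\Gamma$-constraint, by adding one on fresh quantified variables.

We first deal with equalities, in the manner of [13]. Eliminate by substitution every equality involving a quantified variable. Each remaining equality involves at most two of the $m$ blocks of free variables. Since $m\ge3$, any values of two unknowns extend to a solution of $E$. So the remaining equalities hold at $(\alpha(e_1),\dots,\alpha(e_m))$ for *every* $e\in\mathbb F_p^m$.

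For each variable $v$ of $\Phi_E$, fix a map $\pi_v:\mathbb F_p^m\to A$. For a free variable, it is the corresponding coordinate of the corresponding $\alpha(e_i)$. For the quantified variables, the maps give a witness when $e$ solves $E$, and are arbitrary otherwise.

The function $F_v=\pi_v(F_1,\dots,F_m)$ is $m\ell$-certifiable, and $m\ell\le w$. For each constraint $R(v_1,\dots,v_r)$ of $\Phi_E$, take the bag $(\mathbf x(F_{v_1}),\dots,\mathbf x(F_{v_r});R)$.

The first property follows from the choice of the maps $\pi_v$. For the second, a remaining equality $v=v'$ has $F_v=F_{v'}$, so both variables have the same feature-vector. Hence $v\mapsto h(\mathbf x(F_v))$ satisfies all of $\Phi_E$, and Theorem A.3(2) applies. ∎

**The grid function.** Identify $[K]$ with $[\ell]\times[\ell]$, and define over $\mathbb F_p$
$$T(b)=\prod_{i=1}^{\ell}\Big(\prod_{j=1}^{\ell}b_{ij}-1\Big).$$
This polynomial is affine in each variable, and the product of all variables has coefficient 1. On a boolean input, its value is forced either by a row of ones or by one zero in each row.

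Let $\mathcal G=\prod_t\mathbb F_p^{\Sigma_t}$. Its elements are tuples $f=(f_1,\dots,f_K)$ of functions $f_t:\Sigma_t\to\mathbb F_p$. For comparisons, identify $\mathbb F_p$ with $\{0,\dots,p-1\}$. For $f\in\mathcal G$ and $\mathbf j\in\{1,\dots,p\}^K$, define
$$T_{f,\mathbf j}(z)=T\big(\mathbb 1[f_1(z_1)\ge j_1],\dots,\mathbb 1[f_K(z_K)\ge j_K]\big),\qquad H(f)=\sum_{\mathbf j}\hat h(T_{f,\mathbf j}).$$
Each $T_{f,\mathbf j}$ is $\ell$-certifiable.

In $\mathbb F_p$ we have $\sum_{j=1}^p(\lambda\,\mathbb 1[y\ge j]+\lambda')=\lambda y$. Applying this in all slots, or in two slots $s\ne t$, gives
$$\sum_{\mathbf j}T_{f,\mathbf j}(z)=\prod_tf_t(z_t),\tag{2}$$
$$\sum_{j_s,j_t}T_{f,\mathbf j}(z)=f_s(z_s)f_t(z_t)\cdot C,\tag{3}$$
where $C$ depends only on the entries of $f$, $\mathbf j$ and $z$ outside slots $s$ and $t$.

**Basic identities.** An identity $\sum_{i=1}^m\pm H(f^{(i)})=0$ with $1\le m\le8$ is *basic* if the tuples $f^{(i)}$ agree outside two slots $s\neq t$, and
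$$\sum_i\pm f^{(i)}_s(z_s)f^{(i)}_t(z_t)=0\quad\text{for all compatible }z_s,z_t.\tag{4}$$
Its *expansion* consists of $p^{K-2}$ short equations, one for each choice of the entries of $\mathbf j$ outside $s$ and $t$:
$$\sum_{i=1}^m\ \sum_{j_s,j_t}\pm\hat h(T_{f^{(i)},\mathbf j})=0.\tag{5}$$
These equations sum to the identity.

For example, *additivity in slot $s$* is the identity
$$H(\dots,y+y',\dots)-H(\dots,y,\dots)-H(\dots,y',\dots)=0,$$
with the other slots fixed. It is basic, using any $t\ne s$.

For $U\subseteq[K]$, let $f_U$ agree with $f$ on $U$ and be zero elsewhere. The bag distribution is given in Fig. 2.

---

1. Sample $f,f',r\in\mathcal G$ and functions $g_{st}:\{0,1\}^{X_s\cap X_t}\to\mathbb F_p$ for $s<t$, all uniformly and independently. By restriction, view $g_{st}$ as a function on both $\Sigma_s$ and $\Sigma_t$. Obtain $f^{st}$ from $f$ by multiplying $f_s$ by $g_{st}$, and $f^{ts}$ by multiplying $f_t$ by $g_{st}$.
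2. List the following basic identities.
   - **(T1)** For each $s$: additivity in slot $s$ for $y=f_s$ and $y'=f'_s$, with the other slots taken from $f$.
   - **(T2)** For each $s$ and $U\subseteq\{s+1,\dots,K\}$: additivity in slot $s$ for $y=r_s$ and $y'=1$. Each slot $t<s$ holds the constant function 1. Each slot $t>s$ holds $r_t+\mathbb 1[t\in U]$.
   - **(T3)** For each $s<t$ and $U\subseteq[K]\setminus\{s,t\}$:
$$\sum_{U'\subseteq\{s,t\}}(-1)^{|U'|}\Big(H\big(r+f^{st}_{U\cup U'}\big)-H\big(r+f^{ts}_{U\cup U'}\big)\Big)=0.$$
3. Replace each identity by its expansion. For each constant function $b\in\mathbb F_p$, add the short equation $\hat h(b)+\hat h(b)-\hat h(b)=b$.
4. Replace each short equation by its bags from Lemma B.1. Output a uniformly random bag from the resulting list.

---

Figure 2: Bag distribution $\mathcal D$.

The identities in (T3) are basic, because the sum in (4) equals $(g_{st}(z_s)-g_{st}(z_t))f_s(z_s)f_t(z_t)$. The list in Step 4 has a length $L=2^{O(K)}$ that depends only on $\Gamma$ and $K$. Set $\gamma=\eta/L$.

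Each function $F$ appearing in a bag depends on $z_t$ only through at most $8p^2$ bits of the form $\mathbb 1[y(z_t)\ge j]$. To decide whether $(\tau,a)\in\mathbf x(F)$, list the bit patterns attainable in each slot given $\tau$, and try all $2^{O(K)}$ combinations. So $\mathcal D$ can be sampled in time $\mathrm{poly}(d/\gamma)$.

### B.1 Proof of Completeness of Theorem 3.1

Let $z\in\Omega$ be pairwise compatible. By (3) and (4), every equation (5) is true at $z$. So are the equations for the constants. By Lemma B.1, $c_z$ satisfies every bag in the support of $\mathcal D$. ∎

### B.2 Proof of Soundness of Theorem 3.1

Suppose $h$ fails a random bag with probability less than $\gamma$. Then, with probability at least $1-\eta$ over Step 1, it satisfies the whole list, and all of (T1)–(T3) hold.

In particular, $\hat h(b)=b$ for all constants $b$. Let $\mathbf 1\in\mathcal G$ have the constant function 1 in every slot. The functions $T_{\mathbf 1,\mathbf j}$ are constant, so (2) gives $H(\mathbf 1)=1$.

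Define the mixed difference
$$\Delta_r(f)=\sum_{U\subseteq[K]}(-1)^{K-|U|}H(r+f_U).$$
The next lemma adapts the self-correction argument of [8].

**Lemma B.2.** *There is a multilinear form $\Lambda$ on $\mathcal G$ such that $\Pr_r[\Delta_r(f)=\Lambda(f)]\ge1-\theta$ for every $f$.*

*Proof.* Fix $f$, and let $r,r'$ be independent and uniform. Change $r$ into $r'$ one slot at a time. The step at slot $s$ leaves the mixed difference unchanged if, for every $U\subseteq[K]\setminus\{s\}$,
$$H(\dots,r_s+f_s,\dots)-H(\dots,r_s,\dots)=H(\dots,r'_s+f_s,\dots)-H(\dots,r'_s,\dots).$$
Here the other slots hold the current hybrid shifted by $f_U$, so they are uniform and independent of $r_s,r_s'$.

The equation follows from additivity for the pairs $(r_s+f_s,r'_s)$ and $(r'_s+f_s,r_s)$, which have the same sum. Each pair is distributed as in (T1), so the equation fails with probability at most $2\eta$. Hence
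$$\Pr[\Delta_r(f)\ne\Delta_{r'}(f)]\le K\cdot2^{K-1}\cdot2\eta=\theta.$$
It follows that the most likely value $\Lambda(f)$ of $\Delta_r(f)$ has probability at least $1-\theta$.

Now let $f,f',f''$ agree outside slot $s$, with $f''_s=f_s+f'_s$. For every $r$, telescoping gives
$$\Delta_r(f'')=\Delta_r(f)+\Delta_{r+f_{\{s\}}}(f').$$
Since $3\theta<1$, some $r$ gives all three terms their most likely values. Thus $\Lambda$ is additive in each slot, and hence $\mathbb F_p$-linear in each slot. ∎

**Lemma B.3.** $\Lambda(\mathbf 1)=1$.

*Proof.* For $0\le s\le K$, let
$$D_s=\sum_{U\subseteq\{s+1,\dots,K\}}(-1)^{K-s-|U|}H\big(1,\dots,1,\ (r_t+\mathbb 1[t\in U])_{t>s}\big).$$
The identities (T2) for slot $s$ give $D_{s-1}=D_s$. So with probability at least $1-\eta$,
$$\Delta_r(\mathbf 1)=D_0=D_K=H(\mathbf 1)=1.$$
Since $\eta+\theta<1$, the claim follows from Lemma B.2. ∎

By multilinearity, there is $\mu:\Omega\to\mathbb F_p$ with
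$$\Lambda(f)=\sum_{z\in\Omega}\mu(z)\prod_if_i(z_i).$$
By Lemma B.3, some $z^*$ has $\mu(z^*)\ne0$. Suppose $z^*_s$ and $z^*_t$ are incompatible for some $s<t$. Consider
$$\Lambda(f^{st})-\Lambda(f^{ts})=\sum_z\mu(z)\big(g_{st}(z_s)-g_{st}(z_t)\big)\prod_if_i(z_i).\tag{6}$$
This is a multilinear form in the $K+1$ arguments $g_{st},f_1,\dots,f_K$. It is not identically zero: take each $f_i$ to be the indicator of $z^*_i$, and let $g_{st}$ separate $z^*_s$ from $z^*_t$.

Choosing the arguments at random one at a time shows that (6) is nonzero with probability at least $(1-1/p)^{K+1}\ge2^{-K-1}$.

On the other hand, a signed sum of the identities (T3) gives $\Delta_r(f^{st})=\Delta_r(f^{ts})$. Since $r$ is independent of $f$ and $g_{st}$, Lemma B.2 shows that (6) is nonzero with probability at most $\eta+2\theta<2^{-K-1}$. This is a contradiction. So $z^*$ is pairwise compatible, and $\Psi$ is satisfiable. ∎

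## C Proof of Theorem 3.2

**A gadget.** Given five bits $(b_0,b,b',b'',b_1)$, define $f:\{0,1\}^3\to\{0,1\}$ by
$$f(0,\cdot,\cdot)=b_0,\quad f(100)=b,\quad f(110)=b',\quad f(101)=b'',\quad f(111)=b_1.$$
The statement that $f$ is a polymorphism is a finite conjunction $Q$ of $\Gamma$-constraints on the five bits. It has one constraint for each relation and each triple of its tuples.

The polymorphisms that are constant on $v_1=0$ are $v_1$, $v_1v_2$, $v_1v_3$ and $v_1v_2v_3$. Therefore
$$Q(b_0,b,b',b'',b_1)\iff b_0=0,\quad b_1=1,\quad b=b'\wedge b''.$$
Substituting five feature-vectors into $Q$ gives $O(1)$ bags.

**The reduction.** Let the junta be $y=J(u_{i_1},\dots,u_{i_\kappa})$ for $u\in\{0,1\}^n$. The features are the elements of $[\kappa]\times[n]$, the elements of $\{0,1\}^\kappa\times\{0,1\}$, and a symbol $*$. The target OR is given by
$$S=\{(j,i_j):j\in[\kappa]\}\cup\{(\sigma,J(\sigma)):\sigma\in\{0,1\}^\kappa\}\cup\{*\}.$$

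Given a labeled example $(u,y)$, define for binary strings $\sigma$
$$\mathbf x_\sigma=\{(j,i):j\le|\sigma|,\ u_i\ne\sigma_j\}\quad(|\sigma|\le\kappa),\qquad \mathbf x_{\sigma b}=\mathbf x_\sigma\cup\{(\sigma,1-b)\}\quad(|\sigma|=\kappa).$$
For every $\sigma$ of length at most $\kappa+1$, the set $\mathbf x_\sigma$ misses $S$ exactly when $\sigma$ is a prefix of $u_{i_1}\cdots u_{i_\kappa}y$. So the target satisfies the $L=O(2^\kappa)$ bags of
$$Q(\emptyset,\mathbf x_\sigma,\mathbf x_{\sigma0},\mathbf x_{\sigma1},\{*\})\quad\text{for }|\sigma|\le\kappa,$$
$$Q(\emptyset,\mathbf x,\mathbf x,\mathbf x,\mathbf x)\quad\text{for }\mathbf x=\mathbf x_{\sigma(1-y)},\ |\sigma|=\kappa.$$
Give the learner one uniformly random bag from each example, and run it with error parameter $\varepsilon/L$. If it succeeds, its hypothesis $h$ satisfies all $L$ bags of a fresh example with probability at least $1-\varepsilon$.

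**Prediction.** The vectors $\mathbf x_\sigma$ depend only on $u$. Start at the empty string, and repeatedly move to a child whose vector has $h$-value 0. After $\kappa+1$ steps, output the last bit. If the walk gets stuck, output 0.

Suppose $h$ satisfies all the bags of $(u,y)$. The first family gives $h(\emptyset)=0$ and shows that the walk never gets stuck. The second shows that its last bit is not $1-y$. So the predictor has error at most $\varepsilon$. ∎

## D A Quasi-Polynomial Algorithm for Parity Labels

**Proposition D.1.** *If $\Gamma$ consists of linear equations over $\mathbb F_2$, then two-class ORs are learnable from $\Gamma$-bags in time $d^{O(\log d)}/\varepsilon$.*

*Proof.* Keep a set $N\subseteq[d]\times[d]$, initially empty, that is disjoint from $S_1\times S_0$. Write $N(i)=\{j:(i,j)\in N\}$. For any $\mathbf x$ in the domain of the target, we may add $\mathbf x\times\mathbf x$ to $N$.

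Suppose $\mathbf x\times\mathbf x\subseteq N$. The following version of the protocol of [1] computes $c(\mathbf x)$ when Alice holds $(S_0,S_1)$ and Bob holds $\mathbf x$. Start with $U=[d]$, and call $i$ *heavy* if $N(i)$ contains at least half of $U$. While $U$ is nonempty:

- If $S_1$ has a heavy element, Alice names the first one, $i$, and $U$ becomes $U\setminus N(i)$.
- Otherwise, if $\mathbf x$ has an element that is not heavy, Bob names the first one, $i$, and $U$ becomes $U\cap N(i)$.
- Otherwise $\mathbf x$ misses $S_1$, and the output is 0.

The set $U$ always contains $S_0\cap\mathbf x$. So if $U$ becomes empty, the output is 1. Each round at least halves $U$, so there are $d^{O(\log d)}$ transcripts.

Exactly one transcript is consistent with both players' inputs. Hence $c(\mathbf x)$ is an $\mathbb F_2$-linear form in the bits "Bob's messages in this transcript are consistent with $\mathbf x$". The learner can compute these bits.

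The hypothesis is any linear form in these bits that satisfies all stored bags. Suppose it fails a bag. If some member $\mathbf x$ has $\mathbf x\times\mathbf x\not\subseteq N$, enlarge $N$ and discard the stored bags. Otherwise store the bag. This strictly shrinks the affine space of candidate forms, which still contains the true form. Since $N$ grows at most $d^2$ times, there are $d^{O(\log d)}$ updates. ∎
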